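# A 2.152-Approximation for Preemptive Scheduling of Parallel-Task Jobs with Migration under Packing and Placement Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study jobs made of parallel tasks on machines with limited capacities. A machine may run several tasks at once if they fit. Each task has its own set of admissible machines and a machine-dependent processing time, and a job ends when its last task ends. The goal is to minimize the total weighted completion time.

When tasks may be preempted and migrated at arbitrary times, Shafiee and Ghaderi gave a $(6+\epsilon)$-approximation. We give a deterministic polynomial-time algorithm with ratio $(5/3)^{3/2}+\epsilon$, which is below $2.152$ for small $\epsilon$. It is known that no constant ratio below $2$ is possible unless P = NP. For schedules without migration, we lower their ratio of $24$ to $10.51$ without preemption and to $8.87$ with preemption.

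## 1 Introduction

A data-parallel cluster splits each stage of a computation into tasks, and the stage is useful only once all of them have finished. The tasks share the memory of the machines, and their speed depends on where their data is stored. Shafiee and Ghaderi [18] modeled this by three constraints:

- *packing*: the tasks running on a machine must fit within its capacity;
- *synchronization*: the last task of a job determines its completion time;
- *placement*: a task may use only certain machines, at machine-dependent speeds.

Packing and placement interact. Each machine must select a set of tasks that fits, and no two machines may run the same task at once. Making these choices well is hard even for a single instant. Synchronization separately forces a loss of a factor $2$. We show that, with migration, the first loss can be almost entirely absorbed into the second.

### 1.1 Related Work

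The closest work is [18]. It proves ratios of $6+\epsilon$ with migration and $24$ without it. It also proves a ratio of $4$ for preemptive schedules when every task has a single admissible machine. We know of no later work that states better bounds for the general model.

The model contains concurrent open shop, in which each task fills one prescribed machine and preemption does not help. That problem has a $2$-approximation [14], and approximating it within $2-\epsilon$ is NP-hard [16]. For unrelated machines that run one task at a time, Correa, Skutella and Verschae [4] obtained $4+\epsilon$ with migration and $13.5$ without preemption.

Lindermayr, Liu and Megow [13] obtained $2+\epsilon$ whenever the feasible processing rates form an explicitly given packing polytope. Like [18], they use the Slow-Motion technique [15, 17], which stretches an LP schedule by a random factor. Their theorem does not cover our model, because linear optimization over our rate polytope is a generalized assignment problem. That problem is APX-hard even with machine-independent sizes [3].

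One can combine their method with the $(1-1/e-\epsilon)$-approximation for generalized assignment of Fleischer et al. [8], which Feige and Vondrák [7] improved slightly. The two losses then multiply, giving about $2e/(e-1)\approx3.16$. If every task has a single admissible machine, the assignment problem splits into knapsack problems and the same route gives $2+\epsilon$. We therefore do not treat that case separately.

We borrow several tools. Sampling one configuration per machine and giving each task its best offer comes from [8]. Concave estimates of the form $1-e^{-x}$ are standard in that area; see, for example, [5]. Without migration we follow the outline of [18], using the rounding of [12], randomly shifted geometric classes [2], and greedy packing in the manner of [9].

### 1.2 Main Contributions

- **Task migration allowed.** We obtain the ratio $(5/3)^{3/2}+\epsilon$ (Theorem 1). As in the algorithm of [18], preemptions may occur at non-integer times. At time $t$, each machine independently replays an earlier moment $s$ of an LP schedule, drawn with density proportional to $s^{2/3}$. This one operation both slows the schedule down and spreads out the conflicts between machines. The analysis rests on an inequality (Lemma 2) that charges conflicts separately to each possible completion time of a job.

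- **Task migration not allowed.** We obtain $10.51$ for non-preemptive schedules and $8.87$ for preemptive schedules (Theorem 2). These bounds come from a sharper use of known techniques.

## 2 Formal Problem Statement

**Cluster and job model.** Machine $i\in\mathcal M$ has capacity $m_i$. There are $N$ jobs, all available at time $0$. Job $j$ has a weight $w_j>0$ and a nonempty set of tasks. There are $n$ tasks in total, and $j(k)$ denotes the job of task $k$.

**Packing and placement.** Task $k$ has a size $a_k>0$ and a nonempty placement set $\mathcal M_k$. For $i\in\mathcal M_k$ we have $a_k\le m_i$, and the processing time $p_k^i$ is a positive integer. Variables and sums involving both $k$ and $i$ are always restricted to $i\in\mathcal M_k$.

A *configuration* of machine $i$ is a set of tasks admissible on $i$ whose total size is at most $m_i$. An *allocation* gives pairwise disjoint configurations to the machines. A schedule is a finite sequence of allocations, each used for some duration. Task $k$ progresses at rate $1/p_k^i$ while on machine $i$, and it finishes when its progress reaches $1$.

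**Preemption and migration.** Without migration, each task uses only one machine. In a non-preemptive schedule it also runs without interruption.

**Main objective.** Let $C_j$ be the time at which the last task of job $j$ finishes. We minimize $\sum_jw_jC_j$, and OPT denotes the optimum for the class of schedules under discussion.

By deleting periods in which all machines are idle, we may assume that a comparison schedule ends by $T=\sum_k\max_ip_k^i$. Fix a rational $\gamma>1$, and set
$$d_{-1}=0,\qquad d_l=\gamma^{3l},\qquad I_l=(d_{l-1},d_l],\qquad \Delta_l=d_l-d_{l-1}\qquad(l\ge0).$$
Let $L$ be the least index with $d_L\ge T$. We write $(x)_+=\max\{x,0\}$.

## 3 Scheduling When Migration Is Allowed

Throughout this section,
$$b=5/3,\qquad \rho=(5/3)^{3/2}=2.1516\ldots$$

### 3.1 Relaxed Linear Program (LP1)

For $0\le h\le l\le L$ we use three kinds of nonnegative variables.

- $x_{jl}$ indicates that job $j$ finishes in $I_l$.
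- $y_k^{ihl}$ is the fraction of $I_h$ that task $k$ spends on machine $i$ if its job finishes in $I_l$, and is zero otherwise.
- $\xi_S^{ih}$ is the fraction of $I_h$ in which machine $i$ uses configuration $S$.

The program is
$$
\begin{aligned}
\min\quad&\sum_jw_j\sum_ld_lx_{jl}&&&&\textbf{(LP1)}\\
&\sum_lx_{jl}=1&&\forall j,&&\text{(1a)}\\
&\sum_iy_k^{ihl}\le x_{j(k)l}&&\forall k,\ h\le l,&&\text{(1b)}\\
&\sum_{h\le l}\sum_i\Delta_h\,y_k^{ihl}/p_k^i=x_{j(k)l}&&\forall k,l,&&\text{(1c)}\\
&\sum_{l\ge h}y_k^{ihl}\le\sum_{S\ni k}\xi_S^{ih}&&\forall k,i,h,&&\text{(1d)}\\
&\sum_S\xi_S^{ih}\le1&&\forall i,h.&&\text{(1e)}
\end{aligned}
$$
Constraints (1b) and (1c) say that a task uses one machine at a time and is fully processed. They are imposed *separately for each completion interval of its job*, and the analysis needs this.

### 3.2 Scheduling Algorithm: Replay

**Step 1: Solve (LP1).** Compute the approximate solution $(x,y,\xi)$ given by Lemma 1 below. Put $\tilde C_j=\sum_ld_lx_{jl}$.

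**Step 2: Define a random allocation for each round.** The rounds are $l=0,1,\dots$, up to the first index with $d_l\ge\rho d_L$. In round $l$, each machine $i$ independently does the following.

1. It draws $h\in\{0,\dots,l\}$ with probability $(d_h^b-d_{h-1}^b)/d_l^b$.
2. It draws a configuration $S$ with probability $\xi_S^{ih}/\gamma$. With the remaining probability, or if $h>L$, it takes $S=\varnothing$.
3. It offers a place to every task in $S$.

Each task that receives offers accepts the fastest one, with ties broken by machine index. The result is an allocation. Let $R_{kl}$ be the expected rate of task $k$ in it.

**Step 3: Share time among allocations.** Find at most $n+1$ allocations and a convex combination of them in which every task $k$ has average rate $R_{kl}$ (Appendix B). Round $l$ lasts $\gamma^6\Delta_l$ and is divided among these allocations in the given proportions. Finished tasks are left out.

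The resulting schedule is feasible and deterministic, and round $l$ ends at time $\gamma^6d_l$.

### 3.3 Performance Guarantee

**Theorem 1.** *Suppose preemption and migration are allowed at arbitrary times. For every $\epsilon>0$, Replay with a suitable $\gamma$ returns a schedule of cost at most $\big((5/3)^{3/2}+\epsilon\big)\mathrm{OPT}$. It is deterministic and runs in time polynomial in the input size and $1/\epsilon$.*

We begin with the relaxation. The next lemma is proved in Appendix A.1.

**Lemma 1.** *In polynomial time one can find a nonnegative solution of polynomial support that satisfies (1a)–(1d), satisfies (1e) with right-hand side $\gamma$, and has $\sum_jw_j\tilde C_j\le\gamma^4\,\mathrm{OPT}$.*

Step 2 corresponds to the averaging operator
$$(\mathcal Au)(t)=b\,t^{-b}\int_0^ts^{b-1}u(s)\,ds .$$
If $u$ is a step function and $U=\mathcal Au$, then
$$tU'(t)=b\big(u(t)-U(t)\big)\tag{2}$$
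except at finitely many points. Integration by parts gives
$$b\int_0^tu=(b-1)\int_0^tU+tU(t).\tag{3}$$

The following inequality is the core of the proof.

**Lemma 2.** *Let $c,D>0$ satisfy $\mu:=2-\rho c/D>0$. Let $u:(0,\infty)\to[0,1]$ be a step function that vanishes after $c$. Then*
$$\int_0^D\Big(1-e^{-(\mathcal Au)(t)/\mu}\Big)\,dt\ \ge\ \int_0^cu(s)\,ds.\tag{4}$$

We deduce it from a special case, which is verified by calculation in Appendix A.2.

**Lemma 3.** *Lemma 2 holds when $D=1$ and $u$ is the indicator of an interval $(c_0,c]$ with $0\le c_0<c$.*

*Proof of Lemma 2.* The operator $\mathcal A$ commutes with rescaling of time, so we take $D=1$. Then $c<2/\rho<1$. Both sides of (4) are continuous under uniform limits, so we may assume that $\eta\le u\le1-\eta$ on $(0,c]$ for some $\eta>0$. On $(0,c]$, the function $U=\mathcal Au$ then obeys the same bounds, is constant near $0$, and is Lipschitz.

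Define the concave function $H(v)=1-e^{-v/\mu}-(1-1/b)v$. By (3), the left side of (4) minus the right side equals
$$\Phi(u)=\int_0^1H(U(t))\,dt-U(1)/b .$$

We compare $U$ with the rising and falling curves
$$U_s^+(t)=\big(1-(s/t)^b\big)_+,\qquad U_s^-(t)=\min\{1,(s/t)^b\}.$$
These are the images under $\mathcal A$ of the indicators of $(s,\infty)$ and $(0,s]$. For $t>s>0$, the mean $\frac1t\int_0^tH(U_s^\pm)$ depends only on $s/t$. It is therefore a $C^1$ function $W_\pm(v)$ of $v=U_s^\pm(t)\in(0,1)$. Differentiating $tW_\pm(U_s^\pm(t))$ and using (2) gives
$$W_++b(1-v)W_+'=H,\qquad W_--bvW_-'=H.\tag{5}$$

The number $W_+(v)$ is an average of values of $H$ on $[0,v]$, and $W_-(v)$ is an average of values of $H$ on $[v,1]$. By concavity, $H\le H(v)$ throughout at least one of these two intervals. Hence $W:=\min\{W_+,W_-\}$ satisfies $W\le H$.

The function $tW(U(t))$ is Lipschitz on $(0,c]$ and tends to $0$ as $t\to0$. At almost every $t$, its derivative equals
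$$W_\pm(U)+b(u-U)W_\pm'(U)$$
for a sign that attains the minimum. There are two cases.

- If the sign is $+$, then $W_+(U)\le H(U)$, so (5) gives $W_+'(U)\ge0$. Since $u\le1$, the derivative is at most $H(U)$ by (5).
- If the sign is $-$, then in the same way $W_-'(U)\le0$. Since $u\ge0$, the derivative is again at most $H(U)$.

Integrating, we get $\int_0^cH(U)\ge cW(U(c))$.

Take a sign that attains $W(U(c))$, and take $s<c$ with $U_s^\pm(c)=U(c)$. Let $\hat u$ be the indicator of $(s,c]$ if the sign is $+$, and of $(0,s]$ if it is $-$. Then $\int_0^cH(\mathcal A\hat u)=cW(U(c))$. On $[c,1]$, both $\mathcal A\hat u$ and $U$ equal $U(c)(c/t)^b$. Thus $\Phi(u)\ge\Phi(\hat u)$.

Lemma 3 gives $\Phi(\hat u)\ge0$. For the interval $(0,s]$ it does so with $2-\rho s\ge\mu$ in place of $\mu$, which is a stronger statement. ∎

We can now bound the completion time of each job.

**Lemma 4.** *Under Replay, $C_j\le\gamma^9\rho\,\tilde C_j$ for every job $j$.*

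*Proof.* Fix a task $k$ of job $j$, and let $D=\rho\tilde C_j$. Put $y_i(s)=\sum_{l\ge h}y_k^{ihl}$ for $s\in I_h$ with $h\le L$, and $y_i(s)=0$ for $s>d_L$. For $r>0$, define
$$Y_r=\sum_{i:\,1/p_k^i>r}\mathcal Ay_i .$$

*Progress in a round.* By (1d), machine $i$ makes an offer to $k$ in round $l$ with probability at least $\gamma^{-1}(\mathcal Ay_i)(d_l)$. For $t\in I_l$ we have $(\mathcal Ay_i)(t)\le\gamma^5(\mathcal Ay_i)(d_l)$. For $l\ge1$ this follows from $(d_l/t)^b\le\gamma^5$, and for $l=0$ the function is constant on $I_0$.

The machines choose independently. So for every $t\in I_l$, the rate of $k$ exceeds $r$ with probability at least
$$1-e^{-\gamma^{-6}Y_r(t)}\ \ge\ \gamma^{-6}\big(1-e^{-Y_r(t)}\big).$$
Integrate over $r>0$ and $t\in I_l$. The progress $\gamma^6\Delta_lR_{kl}$ available to $k$ in round $l$ is then at least $\int_{I_l}\int_0^\infty(1-e^{-Y_r(t)})\,dr\,dt$.

The first round with $d_l\ge D$ ends by time $\gamma^9D$. It therefore suffices to prove
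$$\int_0^\infty\!\!\int_0^D\big(1-e^{-Y_r(t)}\big)\,dt\,dr\ \ge\ 1.\tag{6}$$

*Splitting by completion interval.* For each $l$ with $x_{jl}>0$, define
$$u_{lr}(s)=\frac1{x_{jl}}\sum_{i:\,1/p_k^i>r}y_k^{ihl}\qquad(s\in I_h,\ h\le l),$$
and let $u_{lr}=0$ after $d_l$. By (1b), $0\le u_{lr}\le1$. By (1c), $\iint u_{lr}(s)\,ds\,dr=1$. Moreover, $Y_r=\sum_lx_{jl}\,\mathcal Au_{lr}$.

Set $\mu_l=(2-\rho d_l/D)_+=(2-d_l/\tilde C_j)_+$. Then
$$\Lambda:=\sum_lx_{jl}\mu_l\ \ge\ 2-\frac{\sum_lx_{jl}d_l}{\tilde C_j}=1 .$$
The numbers $\pi_l=x_{jl}\mu_l/\Lambda$ sum to $1$. Since $\Lambda\ge1$,
$$Y_r\ \ge\ \sum_{l:\,\pi_l>0}\pi_l\,\frac{\mathcal Au_{lr}}{\mu_l}.$$

Now use the monotonicity and concavity of $1-e^{-x}$, and then Lemma 2 with $c=d_l$:
$$\int_0^D\big(1-e^{-Y_r}\big)\,dt\ \ge\sum_{l:\,\pi_l>0}\pi_l\int_0^D\big(1-e^{-\mathcal Au_{lr}/\mu_l}\big)\,dt\ \ge\sum_{l:\,\pi_l>0}\pi_l\int u_{lr}(s)\,ds .$$
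Integrating over $r$ gives (6). ∎

*Proof of Theorem 1.* By Lemmas 1 and 4, the cost is at most $\gamma^{13}\rho\,\mathrm{OPT}$. Choose $\gamma=1+\Theta(\epsilon)$ with $\gamma^{13}\rho\le\rho+\epsilon$. The running time is discussed in Section 5. ∎

## 4 Scheduling When Migration Is Not Allowed

### 4.1 Relaxed Linear Program (LP2)

Let $v_k^i=a_kp_k^i/m_i$ be the *volume* of task $k$ on machine $i$. The variable $z_k^{il}$ indicates that $k$ runs on $i$ and that its job finishes in $I_l$. With $x,z\ge0$ and $0\le l\le L$, the program is
$$
\begin{aligned}
\min\quad&\sum_jw_j\sum_ld_lx_{jl}&&\textbf{(LP2)}\\
&\sum_lx_{jl}=1,\qquad\sum_iz_k^{il}=x_{j(k)l}&&\forall j,k,l,\\
&z_k^{il}=0&&\text{if }p_k^i>d_l,\\
&\sum_{l'\le l}\sum_kv_k^iz_k^{il'}\le d_l&&\forall i,l.
\end{aligned}
$$
Every schedule without migration, preemptive or not, gives a feasible $0$–$1$ solution. Since completion times are at least $1$, the value of (LP2) is at most $\gamma^3\mathrm{OPT}$.

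### 4.2 Scheduling Algorithm: ClassPack

Take $(\beta,\chi)=(9/4,\,2)$ in the non-preemptive case and $(\beta,\chi)=(2,\,1)$ in the preemptive case. Define
$$A=\frac{2(\beta-1)}{\ln\beta},\qquad B=1+\frac{\chi}{\ln\beta},\qquad \Gamma=\Big(\int_0^1\frac{\lambda\,d\lambda}{A+B\lambda}\Big)^{-1}=\frac{B}{1-\frac AB\ln(1+\frac BA)} .$$

**Step 1: Solve (LP2) and truncate.** Let $(x,z)$ be optimal, and put $\tilde C_j=\sum_ld_lx_{jl}$. Draw $\lambda\in(0,1]$ with density $\Gamma\lambda/(A+B\lambda)$. Let $t_j=t_j(\lambda)$ be the least $d_l$ with $\sum_{l'\le l}x_{jl'}\ge\lambda$. For each task $k$ of job $j$, put
$$\bar z_k^i=\sum_{l:\,d_l\le t_j}z_k^{il}\Big/\sum_{l:\,d_l\le t_j}x_{jl}.$$

**Step 2: Form classes and assign tasks.** Draw $\phi$ uniformly from $[0,1)$, and let $D_c=\beta^{c+\phi}$ for $c\in\mathbb Z$. Job $j$ and its tasks belong to the class $c$ with $D_{c-1}<t_j\le D_c$.

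We use the rounding theorem of Lenstra, Shmoys and Tardos [12]. It takes a fractional assignment of items to machines, with nonnegative machine-dependent loads, and finds in polynomial time an integral assignment within its support. On each machine, after at most one item is removed, the load is at most the fractional load.

Apply this theorem to $\bar z$ separately for each class, with volumes as loads. Call the removed tasks *exceptional* and all others *ordinary*.

**Step 3: Schedule each machine.**

- *Without preemption.* Process the classes one after another in increasing order. Within a class, start a waiting ordinary task whenever one fits. When all its ordinary tasks have finished, run its exceptional task alone.
- *With preemption.* At time $0$ and after each completion, rebuild the running set. To do so, scan the unfinished ordinary tasks in class order and take each one that fits. As soon as all ordinary tasks of classes at most $c$ have finished, pause this process and run the exceptional task of class $c$ alone. Simultaneous pauses are taken in class order.

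### 4.3 Performance Guarantee

**Theorem 2.** *When migration is not allowed, ClassPack yields a deterministic polynomial-time $10.51$-approximation for non-preemptive scheduling, and a deterministic polynomial-time $8.87$-approximation for preemptive scheduling.*

We first bound the time taken by greedy packing.

**Lemma 5.** *Consider a set of tasks with total volume $V$ and lengths at most $P$, on a machine of capacity $1$. Let $h(t)$ be the total size of the tasks of this set that run at time $t$. Suppose that, at all times, every unfinished task of the set that is not running has size greater than $1-h(t)$. Then the set finishes by time $V+\max\{V,P\}$.*

*Proof.* Let $\tau$ be the finishing time. Divide $[0,\tau)$ into pieces on which the running set is constant. Let $\eta>0$ be the least value of $h$ on these pieces. If $\eta\ge1/2$, then $\tau\le2V$. So assume that $\eta<1/2$ and $\tau\ge P$.

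Let $J$ be the last piece with $h=\eta$, and let $k$ be a task running in $J$. Before $J$, whenever $k$ is not running, we have $h>1-a_k\ge1-\eta$. After $J$ we have $h>\eta$, so some task is running that was waiting during $J$. That task has size greater than $1-\eta$.

Thus $h\ge1-\eta$ except during the at most $P$ time units in which $k$ runs. It follows that
$$V\ge\eta P+(1-\eta)(\tau-P)\ge\min\{\tau-P,\ \tau/2\},$$
because the middle expression is linear in $\eta\in[0,1/2]$. ∎

**Lemma 6.** *If job $j$ is in class $c$, then $C_j\le 2D_c/\lambda+\chi D_c/(\beta-1)+t_j$.*

*Proof.* Fix a machine $i$, and let $V_s$ be the volume of its ordinary tasks in class $s$. A task $k$ assigned to $i$ has $\bar z_k^i>0$, and hence $p_k^i\le t_{j(k)}$. The denominators in the definition of $\bar z$ are at least $\lambda$, so the volume constraint of (LP2) gives
$$\sum_{s'\le s}V_{s'}\le D_s/\lambda\qquad\text{for every }s.\tag{7}$$

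The exceptional tasks of classes below $c$ take total time at most $\sum_{s<c}D_s=D_c/(\beta-1)$. The exceptional task of class $c$ affects $C_j$ only if it belongs to $j$, and then its length is at most $t_j$. It remains to bound the time spent on ordinary tasks.

With preemption, Lemma 5 applies to all ordinary tasks of classes at most $c$ together. By (7), they take time at most $2D_c/\lambda$.

Without preemption, Lemma 5 applies to each class. The time is at most
$$\sum_{s\le c}\big(V_s+D_s+(V_s-D_s)_+\big).$$
If $s^*\le c$ is the last class with $V_{s^*}>D_{s^*}$, then (7) gives
$$\sum_{s\le c}(V_s-D_s)_+\le\sum_{s\le s^*}V_s-D_{s^*}\le D_c\,(1/\lambda-1).$$
The same bound is trivial if there is no such class. So the ordinary tasks take time at most $2D_c/\lambda+D_c/(\beta-1)$. ∎

*Proof of Theorem 2.* Fix $\lambda$, and let $c$ be the class of job $j$. The quantity $\log_\beta(D_c/t_j)$ is uniform on $[0,1)$, so $\mathbb E_\phi[D_c]=t_j(\beta-1)/\ln\beta$. Lemma 6 then gives $\mathbb E_\phi[C_j]\le(A/\lambda+B)\,t_j(\lambda)$. Averaging over $\lambda$,
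$$\mathbb E[C_j]\le\Gamma\int_0^1t_j(\lambda)\,d\lambda=\Gamma\,\tilde C_j .$$

The expected cost is therefore at most $\gamma^3\Gamma\cdot\mathrm{OPT}$. The two parameter choices give $\Gamma<10.509$ and $\Gamma<8.867$. Take a constant $\gamma$ close enough to $1$, and remove the randomness as in Appendix B. ∎

## 5 Complexity of Algorithms

For $\gamma=1+\Theta(\epsilon)$, there are $O(\epsilon^{-1}\log(2T))$ intervals and rounds. All probabilities in Replay are rational numbers of polynomial length, because $d_l^b=\gamma^{5l}$. Each round uses at most $n+1$ allocations. Appendices A.1 and B show that (LP1) and these allocations can be computed in polynomial time. ClassPack solves one LP of polynomial size and rounds it polynomially many times.

## 6 Conclusions

With preemption and migration, the best polynomial-time ratio for parallel-task jobs under packing and placement constraints lies between $2$ and $2.152$, unless P = NP. We do not know whether $2+\epsilon$ is attainable. Without migration the remaining gap is wider. Our results are worst-case guarantees. Replay relies on the ellipsoid method, and we have not evaluated either algorithm experimentally.

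## References

[1] R. Carr and S. Vempala. Randomized metarounding. *Random Structures & Algorithms*, 2002.

[2] S. Chakrabarti, C. Phillips, A. Schulz, D. Shmoys, C. Stein and J. Wein. Improved scheduling algorithms for minsum criteria. ICALP, 1996.

[3] C. Chekuri and S. Khanna. A polynomial time approximation scheme for the multiple knapsack problem. *SIAM J. Comput.*, 2005.

[4] J. Correa, M. Skutella and J. Verschae. The power of preemption on unrelated machines and applications to scheduling orders. *Math. Oper. Res.*, 2012.

[5] S. Dughmi, T. Roughgarden and Q. Yan. From convex optimization to randomized mechanisms: toward optimal combinatorial auctions. STOC, 2011.

[6] O. Ibarra and C. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *J. ACM*, 1975.

[7] U. Feige and J. Vondrák. Approximation algorithms for allocation problems: improving the factor of $1-1/e$. FOCS, 2006.

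[8] L. Fleischer, M. Goemans, V. Mirrokni and M. Sviridenko. Tight approximation algorithms for maximum separable assignment problems. *Math. Oper. Res.*, 2011.

[9] M. Garey and R. Graham. Bounds for multiprocessor scheduling with resource constraints. *SIAM J. Comput.*, 1975.

[10] N. Karmarkar and R. Karp. An efficient approximation scheme for the one-dimensional bin-packing problem. FOCS, 1982.

[11] D. Koller and N. Megiddo. Constructing small sample spaces satisfying given constraints. *SIAM J. Discrete Math.*, 1994.

[12] J. K. Lenstra, D. Shmoys and É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Math. Program.*, 1990.

[13] A. Lindermayr, Z. Liu and N. Megow. Polytope scheduling with groups: unified models and optimal guarantees. arXiv:2501.17682.

[14] M. Mastrolilli, M. Queyranne, A. Schulz, O. Svensson and N. Uhan. Minimizing the sum of weighted completion times in a concurrent open shop. *Oper. Res. Lett.*, 2010.

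[15] M. Queyranne and M. Sviridenko. A $(2+\epsilon)$-approximation algorithm for the generalized preemptive open shop problem with minsum objective. *J. Algorithms*, 2002.

[16] S. Sachdeva and R. Saket. Optimal inapproximability for scheduling problems via structural hardness for hypergraph vertex cover. CCC, 2013.

[17] A. Schulz and M. Skutella. Random-based scheduling: new approximations and LP lower bounds. RANDOM, 1997.

[18] M. Shafiee and J. Ghaderi. Scheduling parallel-task jobs subject to packing and placement constraints. arXiv:2004.00518; *Operations Research*, 2022.

## Appendix A: Proofs Related to Replay

### A.1 Proof of Lemma 1

Let $Z^*$ be the value of (LP1). Giving the variables their intended meanings in a schedule shows that $Z^*\le\gamma^3\mathrm{OPT}$. Also $\sum_jw_j\le Z^*\le d_L\sum_jw_j$.

We use approximate dual separation, as in [1, 8, 10]. Let $\mathrm{LP}_\gamma$ be (LP1) with right-hand side $\gamma$ in (1e). Write $\alpha_j$, $\omega_k^{ih}\ge0$ and $\zeta^{ih}\ge0$ for the dual variables of (1a), (1d) and (1e). The dual of $\mathrm{LP}_\gamma$ maximizes $\sum_j\alpha_j-\gamma\sum_{i,h}\zeta^{ih}$. Apart from nonnegativity, the variables $\zeta$ occur only in the constraints
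$$\sum_{k\in S}\omega_k^{ih}\le\zeta^{ih}\qquad\text{for every configuration }S\text{ of }i.\tag{8}$$
The dual has polynomially many variables and polynomially many other constraints.

Given $Z$, run the ellipsoid method on the dual constraints together with the requirement that the objective be at least $Z$. Test (8) with a $\gamma$-approximate knapsack algorithm [6]. There are two possible outcomes.

- Some point passes all tests. Multiplying its $\zeta$ by $\gamma$ gives a feasible dual solution of (LP1) with value at least $Z$. Hence $Z\le Z^*$.
- The method proves infeasibility using polynomially many configurations. The dual restricted to these configurations is feasible, since it contains $0$, and has value less than $Z$. By duality, $\mathrm{LP}_\gamma$ restricted to them has a solution of cost less than $Z$, which we compute.

Try $Z=\gamma^s\sum_jw_j$ for $s=0,1,\dots$ until the second outcome occurs. It occurs with $s\le3L+1$ and $Z\le\gamma Z^*$. ∎

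### A.2 Proof of Lemma 3

Let $U=\mathcal Au$, and put
$$q=c-c_0,\qquad V=U(c),\qquad \nu=\frac1q\int_{c_0}^cU\in(0,1],$$
$$\theta=(\rho c)^{1/3},\qquad \kappa=\frac{5-3\theta^2}2 .$$
Then $\mu=2-\theta^3$ and $c^{2/3}=\frac35\theta^2$. We also have
$$\kappa-\mu=(1-\theta)^2(\theta+\tfrac12)\ge0 .$$
The function $U$ is $0$ up to $c_0$, equals $1-(c_0/t)^b$ on $(c_0,c]$, and equals $V(c/t)^b$ after $c$.

**The first two moments.** Equation (3) at $t=c$ gives
$$cV=\tfrac53\,q\,(1-\tfrac25\nu),\qquad\text{and hence}\qquad U(1)=Vc^{5/3}=q\,\theta^2(1-\tfrac25\nu).\tag{9}$$
Equation (3) at $t=1$ then gives
$$g:=\frac1q\int_0^1U=\kappa+\tfrac35\theta^2\nu.\tag{10}$$
Multiplying (2) by $U$ and integrating gives $(2b-1)\int_0^1U^2=2bq\nu-U(1)^2$. Therefore
$$Q:=\frac1q\int_0^1U^2=\tfrac{10}7\nu-K\theta^7(1-\tfrac25\nu)V,\qquad K=\tfrac37\big(\tfrac35\big)^{5/2}=0.11950\ldots\tag{11}$$

**The range $\theta\ge1.24$.** Here $\frac35\kappa-\mu=\theta^3-0.9\theta^2-0.5>0$. On $(c_0,c]$, concavity gives $U(t)\ge V(t-c_0)/q$, so
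$$\int_{c_0}^ce^{-U/\mu}\le q\mu\,\frac{1-e^{-V/\mu}}V .$$
On $[c,1]$ we have $U\le V$. By (10),
$$\int_c^1U=q(g-\nu)=q\kappa(1-\tfrac25\nu)\ge\tfrac35q\kappa\ge q\mu .$$
By concavity of $1-e^{-x}$, it follows that
$$\int_c^1\big(1-e^{-U/\mu}\big)\ \ge\ \frac{1-e^{-V/\mu}}V\int_c^1U\ \ge\ \int_{c_0}^ce^{-U/\mu}.$$
This is a rearrangement of (4). From now on assume $\theta\le1.24$.

**A sufficient condition.** We claim that (4) follows from
$$g^2-Q\ge\mu^2.\tag{12}$$
The function $\psi(y)=(1-e^{-y})/y=\int_0^1e^{-sy}ds$ is convex. Put $G=g/\mu$ and $y=Q/(g\mu)$. Jensen's inequality for the probability measure $U\,dt/(qg)$ on $(0,1]$ gives
$$\int_0^1\big(1-e^{-U/\mu}\big)\ge q\,G\,\psi(y).$$

Condition (12) says that $G(G-y)\ge1$, and in particular $G>y$. The number $G_0=1/\psi(y)$ also exceeds $y$, and
$$G_0(G_0-y)=\Big(\frac{y/2}{\sinh(y/2)}\Big)^2\le1 .$$
Since $x(x-y)$ is increasing for $x\ge y$, we get $G\ge G_0$. Thus $G\psi(y)\ge1$, which proves the claim.

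**Eliminating $V$.** Write $c_0=c\sigma^3$ with $0\le\sigma<1$. Then $V=1-\sigma^5$, and (9) gives
$$1-\nu=\frac{3\sigma^3(1+\sigma)}{2(1+\sigma+\sigma^2)},\qquad \nu=\frac{(1-\sigma)(2+4\sigma+6\sigma^2+3\sigma^3)}{2(1+\sigma+\sigma^2)} .$$
Consequently,
$$\frac{\nu(2-\nu)-V}{\nu}=\frac{\sigma^5(1-\sigma)(4+7\sigma+4\sigma^2)}{2(1+\sigma+\sigma^2)(2+4\sigma+6\sigma^2+3\sigma^3)}\le\frac{\sigma^3(1-\sigma)}6<0.02 .$$
Here we used $4+7\sigma+4\sigma^2\le5(1+\sigma+\sigma^2)$ and $2+4\sigma+6\sigma^2+3\sigma^3\ge15\sigma^2$.

Thus $V\ge\nu(1.98-\nu)$, and so
$$K(1-\tfrac25\nu)V\ge0.236\,\nu-0.215\,\nu^2+0.047\,\nu^3 .$$
Together with (10) and (11), this gives
$$g^2-Q-\mu^2\ \ge\ F:=P_0+P_1\nu+P_2\nu^2+P_3\nu^3,$$
where
$$
\begin{aligned}
P_0&=\kappa^2-\mu^2=(1-\theta)^2(\theta+\tfrac12)(\kappa+\mu),\\
P_1&=3\theta^2-1.8\,\theta^4-\tfrac{10}7+0.236\,\theta^7,\\
P_2&=0.36\,\theta^4-0.215\,\theta^7,\\
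P_3&=0.047\,\theta^7 .
\end{aligned}
$$
We always have $P_0,P_3\ge0$, and $P_2\ge0$ for $\theta\le1.18$. It remains to show that $F\ge0$ for $0\le\nu\le1$.

**Case (i): $\theta\le2/3$.** We have
$$P_0+P_1=\tfrac{23}{28}-(4.5\,\theta^2-4\theta^3)+\theta^4(0.45-\theta^2)+0.236\,\theta^7\ \ge\ \tfrac{23}{28}-\tfrac{22}{27}>0,$$
because $4.5\theta^2-4\theta^3$ is increasing on this range. Hence $F\ge(1-\nu)P_0+\nu(P_0+P_1)\ge0$.

**Case (ii): $2/3\le\theta\le1$.** Put $\delta=1-\theta\le1/3$ and $s=\min\{1,7\delta\}$. Expanding in $\delta$ gives
$$P_0=3\delta^2+7\delta^3-12.75\,\delta^4+6\delta^5-\delta^6\ \ge\ 3\delta^2\ \ge\ 0.058\,s^2$$
and
$$
\begin{aligned}
P_0+P_1&=\tfrac{13}{1750}-0.452\,\delta+0.156\,\delta^2+5.94\,\delta^3-6.29\,\delta^4+1.044\,\delta^5+0.652\,\delta^6-0.236\,\delta^7\\
&\ge0.007-0.452\,\delta+3.8\,\delta^3\ \ge\ -0.058\,s .
\end{aligned}
$$
The last step uses two facts. First, $0.452\delta-3.8\delta^3\le0.061$ for all $\delta\ge0$. Second, $0.046\delta\le0.007+3.8\delta^3$, as one sees by treating $\delta\le0.15$ and $\delta\ge0.15$ separately.

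The function $P_2$ first increases and then decreases in $\theta$, and it exceeds $0.058$ at both ends of the range. Therefore
$$F\ge0.058\big[(1-\nu)s^2-\nu s+\nu^2\big]=0.058\big[(s-\nu)^2+\nu s(1-s)\big]\ge0 .$$

**Case (iii): $1\le\theta\le1.24$.** On this range $P_1'/\theta=6-7.2\theta^2+1.652\theta^5$ is convex. It is positive at $1$ and negative at $1.24$, so $P_1$ first increases and then decreases. Direct evaluation gives
$$P_1(1)>0,\qquad P_1(1.18)>0,\qquad P_1(1.24)>-0.008 .$$
For $\theta\le1.18$, all four coefficients of $F$ are thus nonnegative.

For $1.18\le\theta\le1.24$, we have $\kappa+\mu>0.286$, and so $P_0>0.18^2\cdot1.68\cdot0.286>0.015$. We also have $P_1>-0.008$, $P_2\ge-0.027\,\theta^7$ and $\theta^7<4.6$. Finally,
$$\min_{\nu\ge0}\ \nu^2(0.047\,\nu-0.027)=-\frac{4\,(0.027)^3}{27\,(0.047)^2}>-0.0014 .$$
Hence $F>0.015-0.008-4.6\cdot0.0014>0$.

This proves (12), and with it the lemma. ∎

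## Appendix B: De-randomization

**Replay.** Fix a round $l$, and let $R=(R_{kl})_k$. We build a small sample space one machine at a time, in the spirit of [11].

Let $\mathbf S$ be a choice of configurations for machines $1,\dots,i$, and let $R(\mathbf S)$ be the expected rate vector conditional on this choice. It can be computed exactly. For each task, sort the machines by speed. The task accepts machine $i'$ precisely when $i'$ makes an offer and no earlier machine in this order does, and these events are independent.

We maintain a distribution on at most $n+1$ partial choices $\mathbf S$ under which the mean of $R(\mathbf S)$ is $R$. We start from the empty choice. To add a machine, extend every current choice by each of that machine's polynomially many possible configurations. The product weights solve the system
$$\sum_{\mathbf S}\alpha_{\mathbf S}R(\mathbf S)=R,\qquad\sum_{\mathbf S}\alpha_{\mathbf S}=1,\qquad\alpha\ge0 .$$
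Replace them by a basic feasible solution, which has at most $n+1$ nonzero entries. The entries $R(\mathbf S)$ do not depend on the earlier weights, so all numbers keep polynomial length.

After the last machine, each $\mathbf S$ determines an allocation with rate vector $R(\mathbf S)$. These are the allocations required in Step 3.

**ClassPack.** The schedule depends on $(\lambda,\phi)$ only through $\bar z$ and the ordered partition of the jobs into classes. The values $t_j$ and $\bar z$ change only when $\lambda$ passes one of the at most $N(L+1)$ prefix sums of $x$. For fixed $t_j$, the partition changes only when some $D_c$ passes some $t_j$, which happens for at most $N$ values of $\phi$. We try all these possibilities and return the cheapest schedule. Its cost is at most the expected cost.
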